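\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ZS}{\mathfrak S}
\newcommand{\ZD}{\mathscr D}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\En}{\mathcal E}
\newcommand{\Haar}{\mathrm{Haar}}

\title[Martingales with bounded square function]{On the distributions of martingales with bounded Chang--Wilson--Wolff square function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which distributions arise as sums of discrete martingale-difference sequences $d$ with bounded Chang--Wilson--Wolff square function $\ZS(d)$. For a mean zero random variable $f$, let $N(f)$ be the infimum of $\|\ZS(d)\|_\infty$ over all $d$ whose sum is distributed as $f$. We define an energy $\En(f)$ in terms of the decreasing rearrangement of $f$ and prove
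\[
\En(f)\le N(f)\le 100\,\En(f),
\]
where Haar series suffice for the upper bound. The lower bound has the best possible constant and contains the Chang--Wilson--Wolff inequality. In the upper bound, $100$ can be replaced by $1+\varepsilon$ if one adds a multiple, depending on $\varepsilon$, of a weak-$L^\infty$ functional of $f$. For bounded $f$ with countably many values we also solve the problem with a prescribed number of steps, up to an absolute factor. In particular, the Gaussian distribution is that of a Haar series with bounded square function, whereas no rate of tail decay short of boundedness guarantees $N(f)<\infty$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Square functions and representations}
Let $\ZD_0=\{X\},\ZD_1,\ldots$ be finite or countable partitions of a probability space $X$, each refining the previous one. A \emph{discrete martingale-difference sequence} $d=\{d_k\}_{k\ge1}$, finite or infinite, consists of functions $d_k$ that are constant on the atoms of $\ZD_k$ and have mean zero on the atoms of $\ZD_{k-1}$. Its Chang--Wilson--Wolff square function and its classical square function are
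\[
\ZS(d)=\Big(\sum_k D_k^2\Big)^{1/2},\qquad S(d)=\Big(\sum_k d_k^2\Big)^{1/2},
\]
where $D_k=\|\mathbf 1_Vd_k\|_\infty$ on each $V\in\ZD_{k-1}$. Thus $S(d)\le\ZS(d)$. The two coincide for Haar series, that is, when $\ZD_k$ consists of the dyadic intervals of length $2^{-k}$ in $[0,1)$.

If $S(d)\in L^2$, then $\sum d_k$ converges almost surely and in $L^2$. We say that $d$ \emph{represents} a random variable $f$ if this sum has the distribution of $f$. For an integrable $f$ with $\E f=0$ put
\[
N(f)=\inf\{\|\ZS(d)\|_\infty:\ d\text{ represents }f\},\qquad \inf\varnothing=\infty .
\]
The probability space and the partitions may vary. We write $N(f,\Haar)$ when only Haar series are allowed, $N_n(f)$ when $d$ has at most $n$ terms, and $N_S(f)$ when $\ZS$ is replaced by $S$.

\subsection{Known restrictions on the distribution}
The basic necessary condition for $N(f)<\infty$ is a sub-Gaussian tail.

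\begin{OldTheorem}[\cite{CWW}]\label{A}
If $f=\sum d_k$ and $\|\ZS(d)\|_\infty\le1$, then $\PP(f>\lambda)\le e^{-\lambda^2/2}$ for all $\lambda>0$.
\end{OldTheorem}

Karagulyan \cite{Kar} proved the sharp bound $\|f\|_\psi\le\sqrt{8/3}\,\|\ZS(d)\|_\infty$ for the Luxemburg norm with $\psi(t)=e^{t^2}-1$, and found the sharp $L^p$ bounds for $p\ge3$. His proof exploits the dependence of $\ZS$ on the partitions: a martingale is rebuilt into a Haar martingale, while $\|f\|_p$ does not decrease and $\|\ZS\|_\infty$ does not increase. Ivanisvili and Treil \cite{IT} obtained a version of Theorem \ref{A} for $S$ on homogeneous filtrations. Without homogeneity, Stolyarov, Vasyunin, Zatitskiy and Zlotnikov proved the following.

\begin{OldTheorem}[\cite{SVZZ}]\label{B}
If the partitions are finite and $f=\sum d_k$, then the $L^2$-based $\mathrm{BMO}$ norm of the decreasing rearrangement of $f$ is at most $\|S(d)\|_\infty$.
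\end{OldTheorem}

We consider the inverse question. If a martingale may be rebuilt freely, but the whole distribution of its sum has to be kept, how small can $\ZS$ be made? In particular, does every centered sub-Gaussian distribution have a representation with bounded $\ZS$?

\subsection{The energy of a distribution}
Rearrangements are taken without absolute values:
\[
f^*(t)=\inf\{x\in\mathbb R:\PP(f>x)\le t\},\qquad f^{**}(t)=\frac1t\int_0^tf^*(u)\,du .
\]
For $\E f=0$ set
\[
q_f(s)=f^{**}(e^{-s}),\qquad s\ge0 .
\]
This function is continuous and nondecreasing, and $q_f(0)=0$. Call an absolutely continuous function $m$ on $[0,s]$ \emph{admissible} if
\[
m(0)=0,\qquad m\le q_f\ \text{ on }[0,s],\qquad m(s)=q_f(s).
\]
Define
\[
\En_f(s)=\inf_{m\text{ admissible}}\Big(\frac12\int_0^sm'(r)^2\,dr\Big)^{1/2},\qquad
\En(f)=\max_\pm\,\sup_{s>0}\En_{\pm f}(s).
\]
We also need a signed form of the weak-$L^\infty$ functional of \cite{BDS}:
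\[
\omega(f)=\max_\pm\,\sup_{0<t\le1/2}\big((\pm f)^{**}(t)-(\pm f)^*(t)\big).
\]
Lemma \ref{L-omega} below shows that $\omega(f)\le3\En(f)$.

\subsection{Main results}
Throughout, $f$ is an integrable random variable with $\E f=0$. The first theorem is a rearrangement inequality that does not require $\ZS$ to be bounded.

\begin{theorem}\label{T1}
If $d$ represents $f$ and $\ZS(d)\in L^2$, then
\[
\En_f(s)^2\le\big(\ZS(d)^2\big)^{**}(e^{-s}),\qquad s>0 .
\]
In particular, $\En(f)\le N(f)$.
\end{theorem}

The Cauchy--Schwarz inequality gives
\begin{equation}\label{chord}
q_f(s)\le\sqrt{2s}\,\En_f(s).
\end{equation}
If $\PP(f>\lambda)=e^{-s}$, then $\lambda\le q_f(s)$, so Theorem \ref{T1} contains Theorem \ref{A} with the same constant. The second theorem shows that the energy is the only obstruction.

\begin{theorem}\label{T2}
We have $N(f,\Haar)\le100\,\En(f)$. Moreover, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $f$,
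\begin{equation}\label{main}
\En(f)\le N(f)\le N(f,\Haar)\le(1+\varepsilon)\En(f)+C_\varepsilon\,\omega(f).
\end{equation}
\end{theorem}

The same construction handles a fixed number of steps, and also the classical square function.

\begin{theorem}\label{T3}
If $f$ is bounded and takes at most countably many values, then for every $n\ge1$
\[
\max\Big\{\En(f),\frac{\|f\|_\infty}{\sqrt n}\Big\}\le N_n(f)\le C\max\Big\{\En(f),\frac{\|f\|_\infty}{\sqrt n}\Big\},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{T4}
We have $\omega(f)/5\le N_S(f)\le40\,\omega(f)$.
\end{theorem}

By \eqref{main} and Theorem \ref{T4}, for $0<N(f)<\infty$ the ratio $N(f)/\En(f)$ tends to $1$ as $N_S(f)/N(f)\to0$. So the energy is asymptotically exact whenever the two square functions give answers of different orders. Up to constants, it can be replaced by the explicit quantity
\[
K(f)=\max_\pm\,\sup_{s>0}\bigg(\int_0^\infty\Big(\frac{q_{\pm f}(s)-q_{\pm f}((s-v)^+)}{v}\Big)^2dv\bigg)^{1/2}.
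\]

\begin{corollary}\label{C1}
We have $K(f)/3\le N(f)\le N(f,\Haar)\le120\,K(f)$. Hence the following are equivalent:
\begin{enumerate}
\item $f$ is represented by a discrete sequence $d$ with bounded $\ZS(d)$;
\item $f$ is represented by a Haar series with bounded square function;
\item $K(f)<\infty$.
\end{enumerate}
\end{corollary}

The next two corollaries show that Theorem \ref{A} can be reversed for log-concave distributions, but not in general.

\begin{corollary}\label{C2}
If $f$ has a log-concave density, then $N(f,\Haar)<\infty$ if and only if $f$ is sub-Gaussian. In particular, some Haar series with bounded square function has exactly the standard Gaussian distribution.
\end{corollary}

\begin{corollary}\label{C3}
Every bounded $f$ has $N(f)<\infty$. On the other hand, for every nonincreasing $\eta:[0,\infty)\to(0,1]$ there is a symmetric $f$ with $N(f)=\infty$ such that
\[
\PP(|f|>x)\le\eta(x),\qquad \PP(|f|>x+y)\le e^{-y^2/4}\,\PP(|f|>x),\qquad x,y\ge0 .
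\]
\end{corollary}

Finally, here is a family for which \eqref{main} gives the exact limit.

\begin{corollary}\label{C4}
Let $\varphi\in C^2[0,1]$ be convex, with $\varphi(0)=0$ and $\varphi'(0)>0$. For all large $T$ there is a mean zero $f_T$ with $q_{f_T}(s)=\sqrt T\,\varphi(\min\{s/T,1\})$, and
\[
\lim_{T\to\infty}N(f_T)^2=\lim_{T\to\infty}N(f_T,\Haar)^2=\lim_{T\to\infty}\En(f_T)^2=\frac12\int_0^1\varphi'(x)^2dx .
\]
In particular, the constant $1$ in Theorem \ref{T1} is best possible, even for Haar series.
\end{corollary}

For this family $\sup_s q_{f_T}(s)^2/(2s)=\varphi(1)^2/2$. So the sub-Gaussian estimate misses the limit unless $\varphi$ is linear.

\begin{remark}
The model for Corollary \ref{C1} is the theorem of Bennett, DeVore and Sharpley \cite{BDS}, which identifies the rearrangement invariant hull of $\mathrm{BMO}$ with weak-$L^\infty$. Rearrangement inequalities for martingales were studied by Long \cite{Long}. The lower bound in Theorem \ref{T4} is essentially known, since for finite partitions it follows from Theorem \ref{B}.
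\end{remark}

\begin{remark}
A related question is which distributions can be embedded in Brownian motion by a bounded stopping time. Ankirchner, Hobson and Strack \cite{AHS} give necessary conditions and, separately, sufficient ones. That class is different from ours: it excludes, for example, the Rademacher distribution.
\end{remark}

\begin{remark}
We borrow several classical devices. These are the randomized Skorokhod embedding (see \cite{Obl}), the identity between entropy and energy on Wiener space (see F\"ollmer \cite{Fol}), and the sweeping procedure of Chacon and Walsh \cite{CW}. The martingale in the proof of Theorem \ref{T4} is modelled on that of Dubins and Gilat \cite{DG}. For standard stochastic calculus see \cite{RY}.
\end{remark}

\section{Proof of Theorem \ref{T1}}

We describe martingales by two kinds of moves. A \emph{draw} is a random choice from a countable set that leaves the position unchanged. A \emph{jump} over an interval containing the current position sends the position to one of the two endpoints, preserving the mean. A process made of such moves is a discrete martingale, the atoms of $\ZD_k$ being the histories of the first $k$ moves.

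\begin{lemma}\label{L-pair}
A step of a discrete martingale with $D_k<\infty$ can be performed by a draw followed by at most one jump, whose two possible increments lie in $[-D_k,D_k]$.
\end{lemma}

\begin{proof}
Let the children $U$ of the current atom have conditional probabilities $p_U$ and increments $x_U$, and put $\gamma=\sum p_Ux_U^+=\sum p_Ux_U^-$. Draw either a single child $U$ with $x_U=0$, with probability $p_U$, or a pair $U,U'$ with $x_U>0>x_{U'}$, with probability $p_Up_{U'}(x_U-x_{U'})/\gamma$. In the second case jump by $x_U$ or $x_{U'}$ and select the corresponding child. A child with $x_U>0$ is selected with probability $\sum_{U'}p_Up_{U'}|x_{U'}|/\gamma=p_U$. The same computation applies to negative increments.
\end{proof}

\begin{lemma}\label{L-embed}
If $\ZS(d)\in L^2$, there are an $L^2$-bounded martingale $M$ in a Brownian filtration, with $M_0=0$, and a random variable $\Sigma$ such that $(M_\infty,\Sigma)$ is distributed as $(\sum d_k,\ZS(d)^2)$ and
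\begin{equation}\label{cond}
\E\big(\langle M\rangle_\infty\mid M_\infty\big)\le\E(\Sigma\mid M_\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be a Brownian motion and $\tau$ its exit time from $(-a,b)$, where $a,b>0$. The martingales $W_t^2-t$ and $W_t^3-3tW_t$ give $\E\tau=ab$ and $\E(\tau W_\tau)=ab(b-a)/3$. Therefore
\[
\E(\tau\mid W_\tau=b)=\frac{b^2+2ab}3,\qquad \E(\tau\mid W_\tau=-a)=\frac{a^2+2ab}3 .
\]
Both numbers are at most $\max\{a,b\}^2$.

Now generate the successive atoms by Lemma \ref{L-pair}. For a draw, keep $M$ constant during one unit of time and use the increment of $W$ to make the choice. For a jump, let $M$ follow the increments of $W$ until it reaches an endpoint of the interval. Let $\tau_k$ be the duration of the jump in step $k$, with $\tau_k=0$ if there is none. Then $\langle M\rangle_\infty=\sum\tau_k$.

Let $\mathcal G$ be generated by the outcomes of all moves. By the strong Markov property, the conditional distribution of $\tau_k$ given $\mathcal G$ depends only on the pair drawn at step $k$ and the endpoint reached. Hence $\E(\tau_k\mid\mathcal G)\le D_k^2$, where $D_k$ is evaluated along the generated atoms. Put $\Sigma=\sum D_k^2$. Then $\E\langle M\rangle_\infty\le\E\Sigma<\infty$, and \eqref{cond} follows because $M_\infty$ is $\mathcal G$-measurable.
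\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $M$ from Lemma \ref{L-embed}. We may assume $f=M_\infty$. Recall that for any integrable $Y$,
\begin{equation}\label{dual}
Y^{**}(e^{-r})=\max\{\E(YZ):\ 0\le Z\le e^r,\ \E Z=1\},
\end{equation}
and the maximum is attained by a function of $Y$. Fix $s>0$ and let $Z$ be such a maximizer for $Y=f$, $r=s$. Let $Z_t$ be the martingale closed by $Z$. It is continuous, and $Z_0=1$. For $0\le r\le s$ define
\[
\sigma_r=\inf\{t:Z_t\ge e^r\},\qquad m(r)=\E(fZ_{\sigma_r}),\qquad B(r)=\E\int_0^{\sigma_r}Z_t\,d\langle M\rangle_t .
\]
Then $m(0)=0$, and $m\le q_f$ by \eqref{dual}. A martingale bounded above by $e^s$ stays at $e^s$ once it gets there. So $Z_{\sigma_s}=Z$ and $m(s)=q_f(s)$.

Let $r<r'$, $\sigma=\sigma_r$, $\sigma'=\sigma_{r'}$ and $\delta>0$. Since $m(r)=\E\langle M,Z\rangle_{\sigma}$, the Kunita--Watanabe inequality gives
\[
|m(r')-m(r)|^2\le\E\int_\sigma^{\sigma'}(Z_t+\delta)\,d\langle M\rangle_t\cdot\E\int_\sigma^{\sigma'}\frac{d\langle Z\rangle_t}{Z_t+\delta}.
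\]
By It\^o's formula for $(z+\delta)\log(z+\delta)$, the last factor tends, as $\delta\to0$, to
\begin{align*}
2\,\E\big(Z_{\sigma'}\log Z_{\sigma'}-Z_\sigma\log Z_\sigma\big)
&\le2\,\E\big((r'Z_{\sigma'}-rZ_\sigma)\mathbf 1_{\{\sigma<\infty\}}\big)\\
&=2(r'-r)\,\E\big(Z_\sigma\mathbf 1_{\{\sigma<\infty\}}\big)\le2(r'-r).
\end{align*}
Consequently
\[
\frac{|m(r')-m(r)|^2}{2(r'-r)}\le B(r')-B(r).
\]
Sum this over an arbitrary partition of $[0,s]$. By F.~Riesz's criterion, $m$ is absolutely continuous and $\frac12\int_0^s(m')^2\le B(s)$. So $m$ is admissible. Since $Z$ is a function of $M_\infty$, \eqref{cond} and \eqref{dual} give
\[
\En_f(s)^2\le B(s)\le\E\big(Z\langle M\rangle_\infty\big)\le\E(Z\Sigma)\le\Sigma^{**}(e^{-s}).
\]
Applying this to $d$ and to $-d$, we get $\En(f)\le N(f)$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

We first build a martingale whose limit $g$ has $q_{\pm g}$ slightly below $q_{\pm f}$. This uses almost all of the square function. We then correct the distribution by jumps of total length $O(\omega(f))$.

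Put $F_f(t)=\int_0^tf^*$. This function is concave on $[0,1]$ and vanishes at both endpoints, and $F_{-f}(t)=F_f(1-t)$.

\begin{lemma}\label{L-omega}
We have $\omega(f)^2\le8\log2\cdot\En(f)^2$. Also $q_{\pm f}(\log2)\le\omega(f)$, and $q_{\pm f}'\le\omega(f)$ almost everywhere on $[\log2,\infty)$.
\end{lemma}

\begin{proof}
Let $t=e^{-s}\le1/2$ and let $m$ be admissible on $[0,s]$. Since $2f^{**}(2t)\le f^{**}(t)+f^*(t)$,
\[
f^{**}(t)-f^*(t)\le2\big(q_f(s)-q_f(s-\log2)\big)\le2\big(m(s)-m(s-\log2)\big).
\]
The first claim follows by Cauchy--Schwarz. Next, $q_f(\log2)=q_{-f}(\log2)$, while $f^*(1/2)+(-f)^*(1/2)\le0$. Adding the two inequalities that define $\omega(f)$ at $t=1/2$ gives the second claim. The third follows from $q_f'(s)=f^{**}(e^{-s})-f^*(e^{-s})$.
\end{proof}

Define the \emph{cost} of a move as follows. A draw costs nothing, a symmetric jump by $\pm a$ costs $a^2$, and any other jump costs the squared length of its interval.

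\begin{lemma}\label{L-haar}
Suppose that a process made of draws and jumps starts at $0$ and has total cost at most $R^2$ on every path. Then its limit is represented by a Haar series with $S\le R$.
\end{lemma}

\begin{proof}
Regard the binary digits of a point of $[0,1)$ as fair coin tosses. A Haar series is then a sequence of bets, each stake depending on the earlier tosses, and $S^2$ is the sum of the squared stakes. It suffices to perform every move within its cost, using an almost surely finite number of new tosses.

For a draw, split $[0,1)$ into intervals whose lengths are the given probabilities. Toss with zero stakes until the dyadic interval coded by the new tosses lies in one of them. A symmetric jump is a single bet.

For any other jump we may assume that the interval is $[0,1]$ and that the position is in $(0,1/2]$. At position $x$ stake $y-x$, where $y$ is the least integer power of $2$ strictly greater than $x$. This stake is at most $x$. Stop at $0$ or $1$. The stakes lost before the first win add up to at most $1/2$, and the first winning stake is at most $1/2$. From then on the position is a power of $2$, which is doubled or lost at each toss. So the game ends almost surely, and the squared stakes add up to at most $\frac14+\frac14+\frac13<1$. The position is a bounded martingale, so the endpoints have the required probabilities.
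\end{proof}

\begin{lemma}\label{L-finish}
Let $\omega(f)\le1$. Let $g$ have mean zero and countably many values, and suppose that
\begin{equation}\label{close}
0\le q_{\pm f}-q_{\pm g}\le A\quad\text{on }[0,\infty).
\end{equation}
Put $L=2A+4$. Then a process at position $g$ can be continued by jumps over intervals of lengths at most $L,L,L,L/2,L/4,\ldots$ so that its limit is distributed as $f$. These lengths add up to $4L$, and their squares to less than $4L^2$.
\end{lemma}

\begin{proof}
The convex function
\[
u_f(x)=\E(f-x)^+=\max_{0\le t\le1}\ell_t(x),\qquad\ell_t(x)=F_f(t)-tx,
\]
determines the distribution of $f$. We call it the potential of $f$. By \eqref{close}, $u_g\le u_f$.

We claim that each open interval $I_t=\{\ell_t>u_g\}$ has length at most $L$. It is empty for $t=0$ and $t=1$. Let $t=e^{-s}\le1/2$ and $x\in I_t$. By Lemma \ref{L-omega} and \eqref{close}, $q_g(s-\log2)\ge q_f(s)-A-2$. Hence
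\[
t\big(q_f(s)-x\big)>u_g(x)\ge\big(F_g(2t)-2tx\big)^+\ge2t\big(q_f(s)-x-A-2\big)^+ .
\]
This gives $0<q_f(s)-x<L$. The case $t>1/2$ follows because $\ell_t(x)-u_g(x)$ is unchanged when $(f,g,t,x)$ is replaced by $(-f,-g,1-t,-x)$.

Suppose that the current position has potential $u$ with $u_g\le u\le u_f$. To \emph{treat} a point $x$, do nothing if $u(x)=u_f(x)$. Otherwise choose $t$ with $\ell_t(x)=u_f(x)$, and let every position in the interval $\{\ell_t>u\}\subset I_t$ jump to its endpoints. The potential is unchanged outside this interval and becomes affine on it. So the new potential is $\max\{u,\ell_t\}$, which is at most $u_f$ and equals $u_f$ at $x$. The interval used contains $x$, and it contains no point where $u=u_f$ held before. Points whose intervals are disjoint can be treated simultaneously.

In round $0$ treat all points of $2L\mathbb Z$. Their intervals are disjoint by the claim. In round $j\ge1$ treat the odd multiples of $2^{1-j}L$. Their intervals are separated by previously treated points, so they are disjoint and have lengths at most $\min\{L,2^{2-j}L\}$. The positions converge uniformly. The potential of the limit agrees with $u_f$ on a dense set, hence everywhere.
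\end{proof}

We now fix the notation for the main construction. Assume $\omega(f)\le1$, and let
\[
h\ge\log4,\qquad\rho=e^{-h},\qquad b\ge2h,\qquad Q_j=q_f(jh).
\]
By Lemma \ref{L-omega} and the definition of $\omega$,
\begin{equation}\label{Q}
Q_1\le h+1,\qquad0\le Q_{j+1}-Q_j\le h,\qquad Q_j-1\le f^*(\rho^j),\qquad j\ge1 .
\end{equation}
Let $i$ be the first index with $Q_i>b+h+1$, and put $p_+=\rho^i$ and $c=Q_i-b$. Then
\[
i\ge2,\qquad p_+\le1/16,\qquad h+1<c\le2h+1 .
\]
If there is no such index, put $p_+=0$. Define $p_-$ in the same way from $-f$.

The \emph{opening step} goes from $0$ to $b$, $-b$ or $z$ with probabilities $p_+$, $p_-$ and $1-p_+-p_-$. Here $z$ is chosen to make the mean zero, so $|z|\le b/14$. By Lemma \ref{L-pair} this step costs at most $4b^2$. Let $\Omega_\pm$ be the events that it leads to $\pm b$.

\begin{lemma}\label{L-compare}
Let $\E g=0$, and let $g=z$ outside $\Omega_+\cup\Omega_-$. If $p_+>0$, assume that there is an integer random variable $J\ge i$ on $\Omega_+$ such that
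\begin{enumerate}
\item[(a)] $\PP(\Omega_+\cap\{J\ge j\})=\rho^j$ for $j\ge i$;
\item[(b)] $b/14<g\le Q_J-1$ on $\Omega_+$;
\item[(c)] $\PP(g\ge Q_j-c-1)>\rho^{j+1}$ for $j\ge i$.
\end{enumerate}
If $p_->0$, assume the corresponding properties for $-g$, $-f$ and $\Omega_-$. Then \eqref{close} holds with $A=b+3h+1$.
\end{lemma}

\begin{proof}
Let $p_+>0$, $j\ge i$ and $\rho^{j+1}\le t<\rho^j$. By (a) and (b), $\PP(g>Q_j-1)\le\rho^{j+1}$. So $g^*(t)\le Q_j-1\le f^*(t)$ by \eqref{Q}. Thus $F_g\le F_f$ on $[0,p_+]$, and by symmetry on $[1-p_-,1]$. Between these intervals $g^*=z$, so $F_g$ is affine there, while $F_f$ is concave. Hence $F_g\le F_f$ on $[0,1]$, which is the left inequality in \eqref{close}.

If $p_+=0$, or if $s\le(i+1)h$, then $q_f(s)\le b+3h+1$ and $q_g(s)\ge0$. Otherwise $(j+1)h\le s\le(j+2)h$ for some $j\ge i$, and (c) gives
\[
q_f(s)-q_g(s)\le Q_{j+2}-(Q_j-c-1)\le4h+2\le b+3h+1 .
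\]
The same argument applies to $-f$ and $-g$.
\end{proof}

The energy enters through a standard extremal property of convex minorants.

\begin{lemma}\label{L-convex}
For $\nu\ge i$ let $Y_i,\ldots,Y_\nu$ be the greatest convex minorant of $Q_i,\ldots,Q_\nu$, and let $\Delta_j=Y_j-Y_{j-1}$. Then $0\le\Delta_j\le h$ and
\[
\sum_{j=i+1}^\nu\Delta_j^2\le2h\,\En(f)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\nu>i$. We have $Y_j=Q_j$ at both endpoints and wherever $\Delta_{j+1}>\Delta_j$. So each $\Delta_j$ is an average of increments of $Q$, and it lies in $[0,h]$. Let $m$ be admissible on $[0,\nu h]$ and put $w_j=Y_j-m(jh)$. Then $w_\nu=0$, and $w_j\ge0$ wherever $Y_j=Q_j$. Summation by parts gives
\[
\sum_{j=i+1}^\nu\Delta_j(w_j-w_{j-1})=-\Delta_{i+1}w_i-\sum_{j=i+1}^{\nu-1}(\Delta_{j+1}-\Delta_j)w_j\le0 .
\]
Therefore
\[
\sum\Delta_j^2\le\sum\Delta_j\int_{(j-1)h}^{jh}m'\le\Big(\sum\Delta_j^2\Big)^{1/2}\Big(h\int_0^{\nu h}(m')^2\Big)^{1/2}.
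\]
Take the infimum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may assume $\En(f)<\infty$ and $f\ne0$. By Lemma \ref{L-omega} and homogeneity we may then take $\omega(f)=1$.

Fix integers $1\le l\le k$. Let $\theta$ be the probability that a simple symmetric random walk started at $0$ reaches $l$ within $k$ steps, and assume $\theta\le1/2$. We use the notation above with
\[
\rho=e^{-h}=\theta/2,\qquad b=2kh .
\]
Make the opening step, and stop if it leads to $z$. We describe the continuation on $\Omega_+$. On $\Omega_-$ the reflected construction is applied to $-f$.

Draw an integer $\nu\ge i$ with probability $2^{i-\nu-1}$. It determines a \emph{ladder} with rungs $y_j=Y_j-c$, $i\le j\le\nu$, where $Y_j$ comes from Lemma \ref{L-convex}. The process is at $y_i=b$. From rung $j<\nu$, run a simple random walk for at most $k$ steps and move by $\Delta_{j+1}/l$ times its increments. When $\Delta_{j+1}=0$ these steps are draws. As soon as the walk reaches $l$, the process is on rung $j+1$. If the walk does not reach $l$, the process stops. It also stops on rung $\nu$. All these jumps are symmetric, so by Lemma \ref{L-convex} their total cost is at most $2hkl^{-2}\En(f)^2$.

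Let $g$ be the final position. It has countably many values, and $\E g=0$ because the square function is bounded. Let $J$ be the index of the last rung reached. For $j\ge i$,
\begin{equation}\label{mass}
\PP(\Omega_+\cap\{J\ge j\})=\rho^i\sum_{\nu\ge j}2^{i-\nu-1}(2\rho)^{j-i}=\rho^j ,
\end{equation}
which is (a) of Lemma \ref{L-compare}. Property (b) follows from
\[
b/2=b-kh\le g\le y_J+h\le Q_J-c+h<Q_J-1\quad\text{on }\Omega_+ .
\]
The term $\nu=j$ in \eqref{mass} equals $\rho^j/2>\rho^{j+1}$, and on the corresponding event $g=Q_j-c$. This gives (c).

By Lemma \ref{L-compare} we may continue the process as in Lemma \ref{L-finish}, with $L=2b+6h+6$. Lemma \ref{L-haar} and homogeneity now yield
\begin{equation}\label{total}
N(f,\Haar)^2\le\frac{2hk}{l^2}\,\En(f)^2+4(b^2+L^2)\,\omega(f)^2 ,
\end{equation}
where $h$, $b$ and $L$ depend only on $k$ and $l$.

For $k=l=1$ we have $h=\log4$, $b<3$ and $L<20$. By Lemma \ref{L-omega}, $\omega(f)^2\le6\En(f)^2$. So the right side of \eqref{total} is at most $(3+4\cdot409\cdot6)\En(f)^2\le10^4\En(f)^2$.

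Now let $l=\lceil\lambda\sqrt k\rceil$ with $\lambda\ge1$, and let $G$ be a standard Gaussian variable. By the reflection principle and the central limit theorem, $\theta\to2\PP(G>\lambda)<1/2$ as $k\to\infty$. Hence
\[
\frac{2hk}{l^2}\to-\frac{2\log\PP(G>\lambda)}{\lambda^2}.
\]
This limit tends to $1$ as $\lambda\to\infty$. Choosing first $\lambda$ and then $k$ large in \eqref{total} gives the last inequality of \eqref{main}. The first is Theorem \ref{T1}, and the second is trivial.
\end{proof}

\section{Proofs of Theorems \ref{T3} and \ref{T4}}

Both proofs use the notation of the previous section with $h=\log4$, $\rho=1/4$ and $b=2h$. Thus $L=10h+6<19.9$.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $R$ be the maximum in the statement. The lower bound follows from Theorem \ref{T1} and $|\sum_{k\le n}d_k|\le\sqrt n\,\ZS(d)$. If $n\le16$, a single step gives $N_n(f)\le\|f\|_\infty\le4R$.

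Let $n>16$ and $f\ne0$, and normalize $R=1/3$. Then $\omega(f)\le1$ and $\|f\|_\infty\le\sqrt n$. Put $\delta=2/\sqrt n<1/2$. Repeat the construction with $k=l=1$, replacing each rung $y_j$ by
\[
b+\delta\lfloor(y_j-b)/\delta\rfloor .
\]
Each rung moves down by less than $\delta$, and each gap grows by less than $\delta$. On $\Omega_+$ we now have $b/14<b-h-\delta\le g\le y_J$. So (a), (b) and (c) remain true, and Lemma \ref{L-finish} applies.

A ladder has height at most $Q_\nu-Q_i\le\sqrt n$, so it has at most $n/2$ nonzero gaps. Their squares add up to at most $2\sum\Delta_j^2+n\delta^2\le4h+4$. A zero gap produces only a draw. The draws of $\nu$ and at zero gaps can be absorbed into the preceding step by refining its partition, which changes neither $d_k$ nor $D_k$ at that step. After padding with zero steps, $g$ is therefore reached in $1+\lfloor n/2\rfloor$ steps.

Merge all the jumps of Lemma \ref{L-finish} into one more step, of size at most $4L$. Its partition is generated by the previous partition and the final position. It is countable because $f$ has countably many values. We have used at most $n$ steps, and $\ZS^2\le b^2+4h+4+16L^2$.
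\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $f=\sum d_k$ with $S(d)\le1$, and denote the partial sums by $f_k$. Fix $t\le1/2$ and put $x=f^*(t)+2$. Since $\E f^2\le1$, we have $f^*(t)\ge-\sqrt2$, so $x>0$. Let $\tau$ be the first $k$ with $f_k>x$. On $\{\tau<\infty\}$ we have $x<f_\tau\le x+1$, and the conditional second moment of $f-f_\tau$ is at most $1$. Hence
\[
\E(f-x)^+\le2\,\PP(\tau<\infty),\qquad\tfrac34\,\PP(\tau<\infty)\le\PP(f>x-2)\le t .
\]
It follows that $f^{**}(t)\le x+t^{-1}\E(f-x)^+\le f^*(t)+5$. The same holds for $-f$, which proves the lower bound.

For the upper bound let $\omega(f)=1$. After the opening step use on $\Omega_+$ the single infinite ladder $y_j=Q_j-c$, $j\ge i$, and proceed symmetrically on $\Omega_-$. Divide $[y_j,y_{j+1}]$ into $2^j$ parts of equal length $\delta_j\le2^{-j}h$. Cross them one at a time by jumps with increments $\delta_j$ or $-1$, and stop after the first increment $-1$. The whole gap is crossed with probability $(1+\delta_j)^{-2^j}\ge e^{-h}=\rho$. Make this probability exactly $\rho$ by a preliminary draw on rung $j$ that may stop the process.

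The last rung $J$ is almost surely finite and satisfies (a). The final position satisfies $y_J-1\le g\le y_J+h$, which gives (b) and (c). Up to this point
\[
S^2\le b^2+h^2\sum_{j\ge2}2^{-j}+1<10,
\]
so $\E g=0$. Lemmas \ref{L-compare} and \ref{L-finish} give a representation of $f$ with $S^2\le10+4L^2<40^2$.
\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{C1}]
Fix $s$ and put $w(v)=q_f(s)-q_f((s-v)^+)$. This function is nonnegative and nondecreasing. If $m$ is admissible and is extended by zero to the negative axis, then $w(v)\le m(s)-m(s-v)$. Hardy's inequality gives $\int_0^\infty w^2v^{-2}dv\le4\int_0^s(m')^2$. So $K(f)^2\le8\En(f)^2$.

Conversely, let $K(f)<\infty$ and put
\[
H(v)=\int_0^{ev}\frac{w(u)}u\,du\ge w(v),\qquad m(r)=\big(q_f(s)-H(s-r)\big)^+ .
\]
The integral converges by Cauchy--Schwarz. We have $0\le m\le q_f$ and $m(s)=q_f(s)$, so $m$ is admissible. Also
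\[
\int_0^s(m')^2\le\int_0^\infty\frac{w(ev)^2}{v^2}\,dv\le eK(f)^2 .
\]
Thus $\En(f)\le\sqrt{e/2}\,K(f)\le1.2\,K(f)$. It remains to apply Theorems \ref{T1} and \ref{T2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Necessity is Theorem \ref{A}. For sufficiency, note that $q_f'(s)=\E(f-x\mid f>x)$ with $x=f^*(e^{-s})$. This is nonincreasing in $x$, because $\PP(f>x)$ is log-concave. So $q_f$ is concave, its chord over $[0,s]$ is admissible, and \eqref{chord} is an equality.

A centered sub-Gaussian variable satisfies $\E e^{\lambda f}\le e^{\sigma^2\lambda^2/2}$ for some $\sigma$ and all real $\lambda$. Jensen's inequality gives $e^{\lambda q_f(s)}\le e^s\E e^{\lambda f}$, and optimizing in $\lambda$ yields $q_f(s)\le\sigma\sqrt{2s}$. The same holds for $-f$. Hence $\En(f)\le\sigma$, and Theorem \ref{T2} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
For bounded $f$, rescale and apply Lemma \ref{L-finish} with $g=0$. For the example, choose $s_0=0$ and $s_j\ge s_{j-1}+2\cdot4^j$ so large that $\exp(4^j-s_j)\le\eta(2^{j+1})$. Put
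\[
a(s)=\sum_{j\ge1}\Big(2^j-\sqrt{(s_j-s)^+}\Big)^+,\qquad s\ge0 .
\]
The $j$th term rises from $0$ to $2^j$ on $[s_j-4^j,s_j]$ and is H\"older of order $1/2$ with constant $1$. If several terms vary on $[r,s]$ and $j$ is the largest of their indices, then $s-r\ge4^j$ and $a(s)-a(r)\le2^{j+1}$. So in all cases
\begin{equation}\label{holder}
a(s)-a(r)\le2\sqrt{s-r},\qquad0\le r\le s .
\end{equation}

Let $f$ be $a(\xi)$ times an independent random sign, where $\PP(\xi>s)=e^{-s}$. Then $\PP(|f|>x)=e^{-V(x)}$ with $V(x)=\max\{s:a(s)=x\}$. By \eqref{holder}, $V(x+y)-V(x)\ge y^2/4$. If $2^j-2\le x<2^{j+1}-2$, then $V(x)\ge s_j-4^j$. This proves both tail estimates.

By \eqref{holder} again, $q_f(s+\log2)=\int_0^\infty a(s+u)e^{-u}du$ lies between $a(s)$ and $a(s)+2$. Evaluating the integral in the definition of $K(f)$ at $s_j+\log2$ gives
\[
K(f)^2\ge\int_{16}^{4^j}\frac{(\sqrt v-2)^2}{v^2}\,dv\ge\frac14\log\frac{4^j}{16},\qquad j\ge2 .
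\]
So $K(f)=\infty$, and Corollary \ref{C1} gives $N(f)=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
Let $q(s)=\sqrt T\,\varphi(\min\{s/T,1\})$. If $T\ge\max\varphi''/\varphi'(0)$, then $q-q'$ is nondecreasing. Put $f=f_T=(q-q')(\xi)$, with $\xi$ as above. The identity $e^s\int_s^\infty(q-q')e^{-u}du=q(s)$ shows that $\E f=0$ and $q_f=q$.

Taking $m=q$ gives $\En_f(s)^2\le\frac12\int_0^1(\varphi')^2$ for every $s$. Equality holds at $s=T$, since every admissible $m$ satisfies
\[
\int_0^Tq'(m'-q')=\int_0^Tq''(q-m)\ge0 .
\]

Next, $q'\le\varphi'(1)/\sqrt T$ and $-\varphi'(0)/\sqrt T\le f\le\varphi'(1)\xi/\sqrt T$. Hence $\omega(f)$, $\|f\|_2$ and $\beta=\sup q_{-f}$ are all $O(T^{-1/2})$. Taking $m=q_{-f}$ and splitting the integral at $\log2$, we get
\[
2\En_{-f}(s)^2\le\int_0^\infty(q_{-f}')^2\le4\beta^2+4\|f\|_2^2+\omega(f)\beta=O(1/T).
\]
Thus $\En(f_T)^2=\frac12\int_0^1(\varphi')^2$ for large $T$, while $\omega(f_T)\to0$. In \eqref{main} let $T\to\infty$ and then $\varepsilon\to0$.
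\end{proof}

\section{Open problems}

The term $C_\varepsilon\omega(f)$ cannot be removed from \eqref{main}. For a Rademacher variable $f$ we have $q_{\pm f}(s)=\min\{e^s-1,1\}$, so $\En(f)^2\le3/4$, while $N(f)=1$. The best constant in $N(f)\le C\En(f)$ therefore lies between $2/\sqrt3$ and $100$.

\begin{problem}
Find this constant. Is $N(G)=1$ for a standard Gaussian variable $G$?
\end{problem}

Lemmas \ref{L-pair} and \ref{L-haar} give $N(f,\Haar)\le2N(f)$. For the $L^p$ estimates of \cite{Kar}, passing to Haar series costs nothing.

\begin{problem}
Find the best constant in $N(f,\Haar)\le CN(f)$.
\end{problem}

\begin{thebibliography}{99}

\bibitem{AHS} S. Ankirchner, D. Hobson and P. Strack, \emph{Finite, integrable and bounded time embeddings for diffusions}, Bernoulli \textbf{21} (2015), 1067--1088.

\bibitem{BDS} C. Bennett, R. A. DeVore and R. Sharpley, \emph{Weak-$L^\infty$ and BMO}, Ann. of Math. \textbf{113} (1981), 601--611.

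\bibitem{CW} R. V. Chacon and J. B. Walsh, \emph{One-dimensional potential embedding}, S\'eminaire de Probabilit\'es X, Lecture Notes in Math. \textbf{511}, Springer, 1976, 19--23.

\bibitem{CWW} S.-Y. A. Chang, J. M. Wilson and T. H. Wolff, \emph{Some weighted norm inequalities concerning the Schr\"odinger operators}, Comment. Math. Helv. \textbf{60} (1985), 217--246.

\bibitem{DG} L. E. Dubins and D. Gilat, \emph{On the distribution of maxima of martingales}, Proc. Amer. Math. Soc. \textbf{68} (1978), 337--338.

\bibitem{Fol} H. F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, Lecture Notes in Control and Inform. Sci. \textbf{69}, Springer, 1985, 156--163.

\bibitem{IT} P. Ivanisvili and S. Treil, \emph{Superexponential estimates and weighted lower bounds for the square function}, arXiv:1711.07084.

\bibitem{Kar} G. A. Karagulyan, \emph{On the best constants in Khintchine type inequalities for martingales}, arXiv:2401.16153.

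\bibitem{Long} R. Long, \emph{Rearrangement techniques in martingale setting}, Illinois J. Math. \textbf{35} (1991), no.~3.

\bibitem{Obl} J. Ob\l\'oj, \emph{The Skorokhod embedding problem and its offspring}, Probab. Surv. \textbf{1} (2004); arXiv:math/0401114.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SVZZ} D. Stolyarov, V. Vasyunin, P. Zatitskiy and I. Zlotnikov, \emph{Distribution of martingales with bounded square functions}, C. R. Math. Acad. Sci. Paris \textbf{357} (2019), 671--675; see also arXiv:2102.11568, Theorem 1.1.

\end{thebibliography}

\end{document}
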